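# A direct proof of the second-order sufficient optimality condition in nonconvex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a finite-dimensional multiobjective optimization problem with twice continuously differentiable data and a closed, possibly nonconvex, constraint set. Nguyen and Nguyen proved that a feasible point is an essential local efficient solution of second-order if every nonzero critical direction has multipliers satisfying stationarity and a positivity condition involving the second subderivative. We give a short direct proof of their theorem under the same hypotheses. It rests on one pointwise weak duality inequality, which replaces the argument by contradiction, the correction terms and the chain of lower limits in the original proof. When the positivity condition holds uniformly for normalized multipliers, the same inequality gives an explicit growth constant. A nonconvex example shows that this constant cannot be improved in general.

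**Keywords:** Essential local efficient solution of second-order, second subderivative, second-order sufficient optimality condition, weak duality

## 1. Introduction

Without convexity, a stationary point need not be optimal, and second-order information is the usual means of certifying optimality. Such information also shows how fast the objective grows near a solution; see [1], [2].

This note concerns the multiobjective problem

$$\operatorname{Min}_{\mathbb R^m_+}\{f(x): g(x)\in C\}. \tag{MP}$$

Throughout, $f=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^2$, and $C\subset\mathbb R^p$ is nonempty and closed. We assume neither convexity nor a constraint qualification.

For $m=1$ and convex $C$, the classical second-order theory is presented by Bonnans and Shapiro [1]. Mohammadi *et al.* [3, Proposition 7.3] gave a sufficient condition in which the curvature of a convex, parabolically derivable set $C$ is measured by the second subderivative of its indicator function. Benko *et al.* [4, Theorem 3.3] allowed any closed $C$ and multipliers depending on the direction. Their conclusion is essential local minimality of second order, a notion due to Penot [5]. Benko and Mehlitz [6] obtained scalar conditions of this type from calculus rules for second subderivatives.

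Nguyen and Nguyen [7, Theorem 3.4] extended the result of [4] to (MP), adapting its proof. They suppose that the conclusion fails and correct the resulting infeasible points by error terms. They then estimate the objectives and the constraint separately, and reassemble the Lagrangian through a chain of lower limits.

We reverse the order of these operations: the objectives and the constraint are combined *before* any limit is taken. This gives one inequality, valid at every point, between the Lagrangian and the function whose growth is to be proved. Dividing it by the squared distance to the reference point yields the theorem. Apart from definitions, the proof uses only Taylor's formula and compactness.

The ingredients have precedents. Passing to a limit direction and taking nearest points in $C$ are retained from [4], [7]. Comparing a Lagrangian with a measure of objective excess and infeasibility is a classical idea, found in the work of Levitin, Milyutin and Osmolovskii [8] and of Ioffe [9]. Estimating second-order quotients from below is also the theme of [6], but none of the calculus developed there is needed here. Our contribution is the resulting shorter argument for (MP), together with the constant it provides.

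Section 2 fixes the notation. Section 3 contains the proof, the growth estimate and an example. Section 4 concludes the note.

## 2. Preliminaries

All spaces carry the Euclidean scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $B_r(x)$ for the open ball with center $x$ and radius $r$, and $\operatorname{dist}(y,C)$ for the distance from $y$ to $C$. The indicator function $\delta_C$ equals $0$ on $C$ and $\infty$ elsewhere. The notation $t_k\downarrow0$ means that $t_k>0$ and $t_k\to0$.

**Definition 2.1** (see [2]). Let $z\in C$ and $\mu,w\in\mathbb R^p$.

(i) The *tangent cone* $T_C(z)$ consists of the limits of all convergent sequences $w_k$ such that $z+t_kw_k\in C$ for some $t_k\downarrow0$.

(ii) The *second subderivative* of $\delta_C$ at $z$ for $\mu$ is

$$\mathrm d^2\delta_C(z;\mu)(w):=\liminf_{t\downarrow0,\ w'\to w}\frac{\delta_C(z+tw')-t\langle\mu,w'\rangle}{\frac12t^2}.$$

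**Remark 2.2.** If $t_k\downarrow0$, $w_k\to w$ and $z+t_kw_k\in C$, then by definition

$$w\in T_C(z)\qquad\text{and}\qquad \mathrm d^2\delta_C(z;\mu)(w)\le\liminf_{k\to\infty}\frac{-2\langle\mu,w_k\rangle}{t_k}. \tag{1}$$

## 3. Second-order sufficient optimality conditions

Fix a feasible point $\bar x$ of (MP), that is, $g(\bar x)\in C$. The *critical cone* at $\bar x$ and the *generalized Lagrangian* are

$$K(\bar x):=\{u\in\mathbb R^n:\ \nabla g(\bar x)u\in T_C(g(\bar x)),\ \ \langle\nabla f_i(\bar x),u\rangle\le0,\ i=1,\dots,m\},$$

$$L(x,\lambda,\mu):=\langle\lambda,f(x)\rangle+\langle\mu,g(x)\rangle,\qquad (\lambda,\mu)\in\mathbb R^m_+\times\mathbb R^p.$$

We measure multipliers by $N(\lambda,\mu):=\lambda_1+\dots+\lambda_m+\|\mu\|$, and we put

$$\varphi(x):=\max\{f_1(x)-f_1(\bar x),\dots,f_m(x)-f_m(\bar x),\operatorname{dist}(g(x),C)\}.$$

**Definition 3.1** (see [7, Definition 3.1]). The point $\bar x$ is an *essential local efficient solution of second-order* of (MP) if, for some $\gamma,\delta>0$,

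$$\varphi(x)\ge\gamma\|x-\bar x\|^2\qquad\forall x\in B_\delta(\bar x).$$

Since $\varphi\ge0$, this says precisely that

$$\gamma_*:=\liminf_{x\to\bar x,\ x\ne\bar x}\frac{\varphi(x)}{\|x-\bar x\|^2}\in[0,\infty]$$

is positive. In that case, any $\gamma\in(0,\gamma_*)$ can be used in the definition.

The following theorem is [7, Theorem 3.4].

**Theorem 3.2.** *Let $\bar x$ be feasible for (MP). Assume that each $u\in K(\bar x)\setminus\{0\}$ admits a nonzero pair $(\lambda,\mu)\in\mathbb R^m_+\times\mathbb R^p$, which may depend on $u$, such that*

$$\nabla_xL(\bar x,\lambda,\mu)=0, \tag{2}$$

$$Q(u,\lambda,\mu):=\nabla^2_{xx}L(\bar x,\lambda,\mu)(u,u)+\mathrm d^2\delta_C(g(\bar x);\mu)(\nabla g(\bar x)u)>0. \tag{3}$$

*Then $\bar x$ is an essential local efficient solution of second-order of (MP).*

*Proof.* Translating $x$, $f$, $g$ and $C$, we may assume that $\bar x=0$, $f(0)=0$ and $g(0)=0$. Let $P(x)$ be any point of the closed set $C$ nearest to $g(x)$. By the definition of $\varphi$,

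$$f_i(x)\le\varphi(x)\quad(i=1,\dots,m),\qquad\|g(x)-P(x)\|\le\varphi(x). \tag{4}$$

Hence, for every $x$ and every $(\lambda,\mu)\in\mathbb R^m_+\times\mathbb R^p$, we have the weak duality inequality

$$L(x,\lambda,\mu)-\langle\mu,P(x)\rangle=\langle\lambda,f(x)\rangle+\langle\mu,g(x)-P(x)\rangle\le N(\lambda,\mu)\,\varphi(x). \tag{5}$$

We must show that $\gamma_*>0$, so we may assume that $\gamma_*$ is finite. Choose $x_k$ with $t_k:=\|x_k\|\downarrow0$ and $\varphi(x_k)/t_k^2\to\gamma_*$. Passing to a subsequence, we may assume that $x_k/t_k$ converges to a unit vector $u$.

Divide (4) at $x_k$ by $t_k$. Since $\varphi(x_k)/t_k\to0$, we obtain

$$\langle\nabla f_i(0),u\rangle\le0\quad(i=1,\dots,m),\qquad w_k:=P(x_k)/t_k\to\nabla g(0)u.$$

As $t_kw_k\in C$, it follows from (1) that $u\in K(0)$. Take $(\lambda,\mu)$ satisfying (2) and (3) for this $u$.

Now divide (5) at $x_k$ by $\frac12t_k^2$:

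$$\frac{L(x_k,\lambda,\mu)}{\frac12t_k^2}+\frac{-2\langle\mu,w_k\rangle}{t_k}\le 2N(\lambda,\mu)\,\frac{\varphi(x_k)}{t_k^2}.$$

By (2) and Taylor's formula, the first term tends to $\nabla^2_{xx}L(0,\lambda,\mu)(u,u)$. By (1), the lower limit of the second term is at least $\mathrm d^2\delta_C(0;\mu)(\nabla g(0)u)$. Therefore

$$0<Q(u,\lambda,\mu)\le2N(\lambda,\mu)\,\gamma_*, \tag{6}$$

and so $\gamma_*>0$. □

**Remark 3.3.** In [7], the objective increments and the constraint error are each shown to be negligible at second order. This takes a separate estimate for the objectives, [7, (11)], and a sequence of correction vectors $r_k$ for the constraint. Both are then carried through an eight-step chain of relations between limits. In the proof above, (5) absorbs both errors into $\varphi$, so that estimate, the correction vectors and the chain all disappear. The errors are only required to be $O(t_k^2)$, which is why no contradiction hypothesis is needed and why (6) contains a bound for $\gamma_*$.

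The next result records this bound.

**Corollary 3.4.** *Let $\bar x$ be feasible for (MP), and let $c>0$. Assume that each unit vector $u\in K(\bar x)$ admits a pair $(\lambda,\mu)\in\mathbb R^m_+\times\mathbb R^p$ satisfying (2), $N(\lambda,\mu)=1$ and $Q(u,\lambda,\mu)\ge2c$. Then $\gamma_*\ge c$. Consequently, for each $\gamma\in(0,c)$ there is $\delta>0$ such that*

$$\max_{1\le i\le m}\,\big(f_i(x)-f_i(\bar x)\big)\ge\gamma\|x-\bar x\|^2\quad\text{for all feasible }x\in B_\delta(\bar x).$$

*Proof.* If $\gamma_*$ is finite, use these multipliers in the preceding proof, where $u$ is a unit vector. Then (6) gives $2c\le2\gamma_*$. Thus $\gamma_*\ge c$ in all cases, and $\varphi(x)\ge\gamma\|x-\bar x\|^2$ near $\bar x$. At a feasible $x\ne\bar x$, the distance term in $\varphi$ is zero while the lower bound is positive. The maximum defining $\varphi(x)$ is therefore attained by one of the objectives. □

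The example below shows that the bound $\gamma_*\ge c$ can hold with equality when $C$ is nonconvex.

**Example 3.5.** Let $n=m=p=2$, $\bar x=0$, and

$$f(x)=(x_2+3x_1^2,\ x_1),\qquad g(x)=x,\qquad C=\{y\in\mathbb R^2:y_2\ge-y_1^2\}.$$

Here $T_C(0)=\{w:w_2\ge0\}$, so the only unit critical direction is $u=(-1,0)$. Take $\lambda=(\frac12,0)$ and $\mu=(0,-\frac12)$. Then $N(\lambda,\mu)=1$ and $L(x,\lambda,\mu)=\frac32x_1^2$, so (2) holds.

If $t>0$ and $tw\in C$, then $-2\langle\mu,w\rangle/t=w_2/t\ge-w_1^2$. Hence $\mathrm d^2\delta_C(0;\mu)(u)\ge-1$ and $Q(u,\lambda,\mu)\ge3-1=2$. Corollary 3.4 with $c=1$ gives $\gamma_*\ge1$.

On the other hand, at $x=(-t,-2t^2)$ with $t>0$, we have $f(x)=(t^2,-t)$. Also $\operatorname{dist}(x,C)\le t^2$, because $(-t,-t^2)\in C$. Thus $\varphi(x)/\|x\|^2=1/(1+4t^2)\to1$ as $t\downarrow0$, and $\gamma_*=1$.

## 4. Conclusions

For problem (MP) with $C^2$ data and closed $C$, the sufficient condition of [7] follows from the elementary bounds (4). At first order they produce a critical direction, and at second order their weighted sum (5) gives the growth of $\varphi$. The case $m=1$ gives the scalar result of [4]. The question raised in [7] of a matching necessary condition is not addressed here.

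## References

[1] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*. New York, USA: Springer, 2000.

[2] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Berlin, Germany: Springer, 1998.

[3] A. Mohammadi, B. S. Mordukhovich, and M. E. Sarabi, "Parabolic regularity in geometric variational analysis", *Trans. Amer. Math. Soc.*, vol. 374, no. 3, pp. 1711–1763, 2021.

[4] M. Benko, H. Gfrerer, J. J. Ye, J. Zhang, and J. Zhou, "Second-order optimality conditions for general nonconvex optimization problems and variational analysis of disjunctive systems", *SIAM J. Optim.*, vol. 33, no. 4, pp. 2625–2653, 2023.

[5] J.-P. Penot, "Second-order conditions for optimization problems with constraints", *SIAM J. Control Optim.*, vol. 37, no. 1, pp. 303–318, 1998.

[6] M. Benko and P. Mehlitz, "Why second-order sufficient conditions are, in a way, easy – or – revisiting calculus for second subderivatives", *J. Convex Anal.*, vol. 30, no. 2, pp. 541–589, 2023.

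[7] V.-T. Nguyen and T.-Y. Nguyen, "On the second-order sufficient optimality condition in nonconvex multiobjective optimization problems", *HPU2. Nat. Sci. Tech.*, vol. 3, no. 3, pp. 60–69, 2024.

[8] E. S. Levitin, A. A. Milyutin, and N. P. Osmolovskii, "Conditions of high order for a local minimum in problems with constraints", *Russian Math. Surveys*, vol. 33, no. 6, pp. 97–168, 1978.

[9] A. D. Ioffe, "Necessary and sufficient conditions for a local minimum. 3: Second order conditions and augmented duality", *SIAM J. Control Optim.*, vol. 17, no. 2, pp. 266–288, 1979.
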